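# On the Optimal Accuracy of Anti-Corruption Publication

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tao, Xiao, Li and Zhang proposed *perturbed generalization* to limit to $\Delta$ the growth of an adversary's confidence about a victim. The adversary may know all other rows of an $n$-row table, and gives probability at most $\lambda$ to each of the victim's $m$ possible values. We study how accurate any publication with this guarantee can be. For counting queries of VC dimension $v$, we give an exponential-time scheme whose expected maximum error, as a fraction of $n$, is $O(\min\{1,\sqrt{v\ln(em\lambda)/(\Delta n)}\})$ on every table. This assumes that the queries distinguish owners only through groups of size at least $1/\Delta$; otherwise the logarithm becomes $\ln(em\lambda/\Delta)$. We prove that the first rate is optimal for worst-case workloads when $\Delta$ is below an absolute constant, $\Delta n$ is above one, and $m,2^v\ge(\Delta n)^2$. In that range, perturbed generalization (with groups chosen independently of the sensitive values) must pay $m\lambda$ in place of $\ln(em\lambda)$. Its dependence on the adversary's knowledge can thus be improved exponentially, and no further.

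## I. INTRODUCTION

Suppose that a hospital holds a table in which the sensitive value of each patient is a list of 40 yes/no findings, so that there are $m=2^{40}$ possible values. An adversary has *corrupted* every patient but one, that is, has learned their values. The adversary also knows 20 findings of the remaining victim, and nothing about the rest. In the terms of Tao et al. [1], this background knowledge is *$\lambda$-skewed* with $\lambda=2^{-20}$: no value has prior probability above $\lambda$. The hospital wants a *$\Delta$-growth guarantee*: no output may raise the probability of any predicate of the victim's value by more than $\Delta$.

*Perturbed generalization* (PG) [1] provides such a guarantee. It retains each sensitive value with probability $p$ and otherwise replaces it by a uniform one. It then groups the rows by their quasi-identifier (QI) attributes, and publishes one random row per group.

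### A. Motivation

The product $m\lambda\in[1,m]$ measures the adversary's advantage over a uniform guess. In the example, $\log_2(m\lambda)=20$ is the number of findings already known. PG pays heavily for this advantage. At $\Delta=0.2$, it can publish on average fewer than two retained values per million patients (Lemma 1).

The alternative is differential privacy [2], which protects against all priors on the victim. Its recently determined optimal error [3], [4] involves $\ln m$. It thus pays for all 40 findings, however few the adversary knows. We ask whether a publisher can pay only for the bits that the adversary knows, on every table, and whether that payment is necessary.

### B. Contributions

We answer both questions affirmatively, under the conditions in Table I.

First, we construct a scheme, *tilted perturbation*, that attains the rates in the last two rows (Theorem 1). It reweights the distribution of a perturbed sample so that useful samples become likely. The rates depend on $m$ only through $m\lambda$, and need no assumption on the sensitive values.

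Second, we prove a lower bound for all schemes (Theorem 2). It already holds for queries on the sensitive attribute alone.

Third, we show that no choice of parameters or estimator brings PG to this optimum (Theorem 3). When $m\lambda\to\infty$ and $\ln(m\lambda)=o(\ln m)$, our factor $\ln(em\lambda)$ is asymptotically smaller than both earlier ones.

| Scheme | Factor $F$ | Bound |
|---|---|---|
| PG, groups independent of sensitive values | $m\lambda$ | lower (Theorem 3) |
| Differential privacy, $2^v$ queries | $\ln m$ | upper [3], [4] |
| Best scheme, queries on groups of size $\ge1/\Delta$ | $\ln(em\lambda)$ | upper and lower (Theorems 1, 2) |
| Best scheme, arbitrary queries | $\ln(em\lambda/\Delta)$ | upper (Theorem 1) |

TABLE I. ERROR RATES $\min\{1,\sqrt{vF/(\Delta n)}\}$. The lower bounds concern worst-case workloads, with $\Delta$ small, $\Delta n$ large, and $m,2^v\ge(\Delta n)^2$.

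Section II fixes the model, and Section III locates the weakness of PG. Section IV describes our scheme, and Section V analyzes attacks on it. Section VI proves the main theorems. Section VII discusses earlier work, and Section VIII concludes.

## II. PROBLEM SETTINGS

There are $n$ owners, whose identities and QI values are fixed and known to the adversary. The sensitive domain $U$ has size $m\ge2$, and $\mu$ is its uniform distribution. A *row* is a pair $(i,a)\in\Omega=[n]\times U$. A *table* $x\in U^n$ is identified with its set of rows $\{(i,x_i)\}$.

A *scheme* maps a table to a random output in a countable set. Throughout, $1/m\le\lambda\le1$ and $0<\Delta\le1$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Privacy

Fix a victim $i$, the values of all other owners, and an output. The *likelihood* $\ell(a)$ is the probability of that output when $x_i=a$. A distribution $\pi$ on $U$ is *$\lambda$-skewed* if $\max_a\pi(a)\le\lambda$. The following is the guarantee of [1] under full corruption.

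*Definition 1 (Safety):* A scheme is *$(\lambda,\Delta)$-safe* if, for every such likelihood $\ell$, every $\lambda$-skewed $\pi$ with $\mathbb E_\pi\ell>0$, and every $Q\subseteq U$,
$$\frac{\sum_{a\in Q}\pi(a)\ell(a)}{\mathbb E_\pi\ell}-\pi(Q)\le\Delta.\qquad\square$$

The worst predicate is $Q=\{\ell>\mathbb E_\pi\ell\}$. Hence safety is equivalent to
$$\mathbb E_\pi|\ell-\mathbb E_\pi\ell|\le2\Delta\,\mathbb E_\pi\ell\quad\text{for all $\lambda$-skewed }\pi.\tag{1}$$

Condition (1) is preserved by nonnegative linear combinations. So safety survives post-processing. It also covers an adversary who corrupts only some owners and regards the others as independent of the victim.

### B. Utility

A *workload* $\mathcal W$ is a nonempty set of queries $q:\Omega\to\{0,1\}$, of VC dimension at most an integer $v\ge1$. The counts needed to grow a decision tree are of this form. The workload is *$k$-anonymous* if the owners can be partitioned into groups of size at least $k$ such that $q(i,a)$ depends on $i$ only through its group. Queries on the sensitive attribute alone are $n$-anonymous.

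For a signed measure $\nu$ on $\Omega$, write $\nu(f)=\sum_\omega\nu(\omega)f(\omega)$ and $\|\nu\|=\max_{q\in\mathcal W}|\nu(q)|$. A set of rows is identified with its counting measure, and $\delta_\omega$ is the unit mass at $\omega$.

*Definition 2 (Error):* Each output specifies an estimate $y(q)$ for every query. The *error* of the scheme is
$$\max_x\ \frac1n\,\mathbb E\max_{q\in\mathcal W}|y(q)-x(q)|.\qquad\square$$

We use two standard facts. The first is symmetrization followed by Dudley's entropy bound.

*Fact 1 ([5, Section 8.3]):* There is an absolute constant $C_1$ such that independent random rows $\omega_1,\dots,\omega_t$ with laws $P_1,\dots,P_t$ satisfy $\mathbb E\|\sum_j(\delta_{\omega_j}-P_j)\|\le C_1\sqrt{vt}$.

*Fact 2 ([6]):* For every distribution $P$ on $\Omega$ and $\eta\in(0,1]$, there is a set of at most $(41/\eta)^v$ queries such that every query differs from one of them on $P$-mass at most $\eta$.

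### C. Cardinality

Tao et al. also ask that the release be a table with few rows. Given estimates $y$, take a table whose answers are closest to $y$; this at most doubles the error. Then publish $t$ independent random rows of it, each with weight $n/t$. This is post-processing, and by Fact 1 it adds at most $C_1\sqrt{v/t}$ to the error. Thus $\lceil\Delta n\rceil$ rows suffice for all our upper bounds, and we ignore cardinality from now on.

## III. DEFECTS OF PERTURBED GENERALIZATION

We consider PG with any retention probability and any groups that are chosen independently of the sensitive values. To protect against an informed adversary, PG must give an uninformed one far more protection than was requested.

*Lemma 1:* Suppose that PG is $(\lambda,\Delta)$-safe with $\Delta\le1/4$. Then $p/g\le8\Delta/(m\lambda)$ for every group size $g$, and PG is $(1/m,\,8\Delta/(m\lambda))$-safe.

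*Proof:* Let the victim's group have size $g$ and published value $a^*$. Up to a constant factor,
$$\ell(a)=c'+(p/g)\,\mathbf 1[a=a^*],\qquad c'\ge c_0:=(1-p)/m,$$
with $c'=c_0$ if no other member has value $a^*$. Take that case. Put prior mass $w=\min\{\lambda,1/2\}$ on $a^*$ and spread the rest evenly. This prior is $\lambda$-skewed because $w\ge1/m$.

With $\theta=wp/g$, the confidence in $\{a^*\}$ grows by $(1-w)\theta/(c_0+\theta)$. Safety gives $\theta/(c_0+\theta)\le2\Delta$, so $\theta\le4\Delta c_0$ and
$$p/g\le8\Delta c_0/\lambda.$$
This implies the first claim. For the second, every likelihood of the above form satisfies
$$\mathbb E_\mu|\ell-\mathbb E_\mu\ell|\le\frac{2p}{gm}\le2\cdot\frac{8\Delta}{m\lambda}\,\mathbb E_\mu\ell.\qquad\square$$

With retention probability near $\Delta/(m\lambda)$, a sample of $t$ rows is retained in full with probability about $(\Delta/(m\lambda))^t$. This event is rare, but its log-probability is only about $-t\ln(m\lambda/\Delta)$. If each of the $n$ rows can favor it by a factor $e^{\Theta(\Delta)}$, it becomes likely once $\Delta n$ is much larger than $t\ln(m\lambda/\Delta)$. The next section builds on this observation.

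## IV. TILTED PERTURBATION

Favoring samples by their accuracy is too weak, because the required precision $\alpha$ is only $\alpha n$ rows wide. We instead favor samples that *represent* many rows of the table, and afterwards compute weights for the sampled rows.

### A. Representing Sets

Let $\mathcal F$ be the convex hull of $\mathcal W\cup(-\mathcal W)$, so that $\|\nu\|=\max_{f\in\mathcal F}\nu(f)$. For $Z\subseteq\Omega$, put $h_Z(f)=\max_{\omega\in Z}|f(\omega)|$, with $h_\emptyset=0$.

*Definition 3 (Representation):* A set $Z$ *$b$-represents* a set $u\subseteq\Omega$ if
$$w(f)\le3|w|\,h_Z(f)+b|w|^{1/4}\quad\text{for all }w\subseteq u,\ f\in\mathcal F.\qquad\square$$

The following properties are immediate.

- R1. Representation is preserved when $Z$ grows or $u$ shrinks.
- R2. If $Z$ $b$-represents $u$ and $b'$-represents $u'$, then it $(b+b')$-represents $u\cup u'$.
- R3. Every $Z$ $|u|^{3/4}$-represents $u$.

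To show that samples represent well, we need a covering estimate. It combines chaining with Maurey's sampling argument [7], in the manner of [8].

*Lemma 2:* For every distribution $P$ on $\Omega$ and $\delta\in(0,1]$, there are at most $\exp(Cv/\delta^2)$ functions such that every $f\in\mathcal F$ is within $\delta$ of one of them in $L_4(P)$.

*Proof:* For a query $q$ and $l\ge1$, let $q_l$ be its approximation from Fact 2 with $\eta=16^{-l}$, and let $q_0=0$. The set $H_l=\{\pm(q_l-q_{l-1}):q\in\mathcal W\}$ has at most $e^{Cvl}$ members, each of $L_4$ norm at most $3\cdot2^{-l}$. In $L_4(P)$, every $f\in\mathcal F$ is a sum $\sum_lf_l$ with $f_l\in\operatorname{conv}H_l$.

Let $K_l=\lfloor2^{-l}/\delta^2\rfloor$. If $K_l\ge1$, the average $g_l$ of $K_l$ independent members of $H_l$ with mean $f_l$ satisfies
$$\mathbb E\|g_l-f_l\|_4^4\le3K_l^{-2}(6\cdot2^{-l})^4.$$
So some such average is within $C2^{-l/2}\delta$ of $f_l$. If $K_l=0$, then $g_l=0$ has the same property.

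Hence $\sum_lg_l$ is within $C\delta$ of $f$. There are at most $\exp(\sum_lCvlK_l)\le\exp(Cv/\delta^2)$ such sums. Rescaling $\delta$ finishes the proof. $\square$

The next proof uses the double-sample argument for margin bounds [9].

*Lemma 3:* There is an absolute constant $C_2$ with the following property. If $|u|=N$ and $1\le t\le N$, then at least half of the $t$-subsets of $u$ $b$-represent $u$, where $b=C_2N^{3/4}\sqrt{v/t}$.

*Proof:* Let $P$ be uniform on $u$, and let $S$ consist of $t$ independent draws from $P$. Their set of values can be extended at random to a uniform $t$-subset. By R1, it suffices to treat $S$.

For $\rho\in\{1,\frac12,\frac14,\dots\}$, put $\theta=\theta_\rho=A\rho^{-3/4}\sqrt{v/t}$, where $A$ is a large constant. Let $\mathcal B_\rho$ be the event that some $f\in\mathcal F$ has
$$h_S(f)\le\theta\quad\text{and}\quad P(f>3\theta)\ge\rho.$$
This event is empty unless $\theta<1$, in which case $\rho t\ge A^2$.

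Draw an independent copy $S'$ of $S$. Given $\mathcal B_\rho$, Chebyshev's inequality shows that, with probability at least $1/2$, the witness $f$ exceeds $3\theta$ on at least $\rho t/2$ draws of $S'$. We bound the probability that such an $f$ exists.

Pair the draws of $S$ and $S'$, and condition on the unordered pairs. Apply Lemma 2 to the empirical distribution of the $2t$ draws, with $\delta=\theta(\rho/32)^{1/4}$. The cover has at most $\exp(C\rho t/A^2)$ members. If $g$ approximates $f$, then $|f-g|\ge\theta$ on at most $\rho t/16$ draws. Therefore $g>2\theta$ on at most $\rho t/16$ draws of $S$, and on at least $7\rho t/16$ draws of $S'$.

Fix $g$, and let $d$ be the total number of draws with $g>2\theta$. The event just described requires $d\ge7\rho t/16$, and requires the two counts to differ by at least $3d/4$ in favor of $S'$. Their difference is a sum of at most $d$ independent signs. By Hoeffding's inequality, the probability is at most $e^{-9d/32}\le e^{-\rho t/9}$.

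For large $A$, a union bound gives $\Pr[\mathcal B_\rho]\le2e^{-\rho t/10}$. These bounds sum to at most $1/2$ over the dyadic $\rho$ with $\rho t\ge A^2$.

Suppose that no $\mathcal B_\rho$ occurs. Since $\mathcal F$ is closed under scaling by numbers in $[0,1]$, every $f\in\mathcal F$ satisfies
$$P\big(f>3\max\{\theta_\rho,h_S(f)\}\big)<\rho.$$
Given $1\le j\le N$, choose $\rho\in(j/2N,\,j/N]$. Then the $j$-th largest value of $f$ on $u$ is at most $3h_S(f)+3A(2N/j)^{3/4}\sqrt{v/t}$. Sum over $j\le|w|$, using $\sum_{j\le|w|}j^{-3/4}\le4|w|^{1/4}$. $\square$

Representation lets us express the difference of two sets by a few rows of $Z$. Let $\Gamma(Z,N,t)$ be the set of measures $\frac{3N}t\sum_{j=1}^t\xi_j$, where each $\xi_j$ is $0$ or $\pm\delta_\omega$ with $\omega\in Z$. Then
$$|\Gamma(Z,N,t)|\le\binom{2|Z|+t}{t}\le\big(e(1+2|Z|/t)\big)^t.\tag{2}$$

*Lemma 4:* Suppose that $Z$ $b$-represents both $u$ and $u'$, and $|u\triangle u'|\le N$ with $N\ge1$. For every $t\ge1$, some $\nu\in\Gamma(Z,N,t)$ satisfies
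$$\|u-u'-\nu\|\le2bN^{1/4}+6C_1N\sqrt{v/t}.$$

*Proof:* For $f\in\mathcal F$,
$$(u-u')(f)=(u\setminus u')(f)+(u'\setminus u)(-f)\le3Nh_Z(f)+2bN^{1/4}.$$
Now $3Nh_Z(f)$ is the maximum of $\nu_0(f)$ over signed measures $\nu_0$ on $Z$ of total absolute mass at most $3N$. By the minimax theorem, one such $\nu_0$ has $\|u-u'-\nu_0\|\le2bN^{1/4}$.

Draw $\xi_1,\dots,\xi_t$ independently with mean $\nu_0/(3N)$. Apply Fact 1 separately to their positive and negative parts, treating $0$ as a dummy row on which all queries vanish. This gives $\mathbb E\|\nu-\nu_0\|\le(3N/t)\cdot2C_1\sqrt{vt}$. $\square$

### B. The Scheme

Set
$$\varepsilon=\Delta/20,\qquad L=\ln(em\lambda/\varepsilon),\qquad\alpha=\sqrt{vL/(\varepsilon n)}.$$
If $\alpha$ exceeds a small absolute constant $\alpha_0$, the scheme answers $0$ to every query. Otherwise, let $J$ be the largest integer with $2^{-J}\ge\alpha^{4/3}$. Put $N_j=\lceil n2^{-j}\rceil$ for $0\le j\le J$, and for $1\le j\le J$ put
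$$\varepsilon_j=\frac{\varepsilon}{2j^2},\qquad\gamma_j=\frac{\varepsilon_j}\lambda,\qquad B_j=\varepsilon_jN_j,\qquad t_j=\Big\lfloor\frac{B_j}{20jL}\Big\rfloor.$$

Since $n\ge\alpha^{-2}$, we have $N_j\le2n2^{-j}$. For small $\alpha_0$, also $B_j/(jL)\ge\alpha^{-2/3}/(2J^3)\ge\alpha^{-1/2}\ge20$. Consequently,
$$B_j\ge\alpha^{-1/2},\qquad1\le t_j\le N_j,\qquad\frac{v}{80j^32^j\alpha^2}\le t_j\le\frac{v}{20j^32^j\alpha^2}.\tag{3}$$

Starting from $b_0=\beta_0=0$, define the tolerances
$$b_j=b_{j-1}+C_2N_{j-1}^{3/4}\sqrt{v/t_j},\qquad b=b_J+N_J^{3/4},$$
$$\beta_j=\beta_{j-1}+2bN_{j-1}^{1/4}+6C_1N_{j-1}\sqrt{v/t_j}.$$
By (3), $\sqrt{v/t_j}\le9\alpha j^{3/2}2^{j/2}$, and by the choice of $J$, $N_J\le4n\alpha^{4/3}$. Summing the resulting convergent series gives
$$b=O(\alpha n^{3/4}),\qquad\beta_J+N_J=O(\alpha n).\tag{4}$$

**Phase 1 (Tilted perturbation):** Start with $Z_0=\emptyset$. For $j=1,\dots,J$, do the following.

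- T1. A *candidate* is any set $Y\subseteq\Omega$ of $t_j$ rows with distinct owners.
- T2. Its score $s_j(x,Y)$ is the least number of rows to delete from $x$ so that $Z_{j-1}\cup Y$ $b_j$-represents the rest.
- T3. Draw a candidate $Y_j$ with probability proportional to
$$(1+\gamma_j)^{|(Y\cap x)\setminus Z_{j-1}|}\,e^{-\varepsilon_js_j(x,Y)},\tag{5}$$
and set $Z_j=Z_{j-1}\cup Y_j$. $\square$

In the first round, the first factor of (5) alone would sample $t_1$ owners and perturb their values with retention probability $\gamma_1/(m+\gamma_1)$. The second factor is the tilt.

**Phase 2 (Reweighting):** Let $Z=Z_J$ and $y_0=0$. For $j=1,\dots,J$, do the following.

- W1. The candidates are the measures $y\in y_{j-1}+\Gamma(Z,N_{j-1},t_j)$.
- W2. The score $\sigma_j(x,y)$ is the minimum of $|x\triangle u|$ over all $u\subseteq\Omega$ that $Z$ $b$-represents and that satisfy $\|u-y\|\le\beta_j$. If there is no such $u$, the score is $nm$.
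- W3. Draw $y_j$ with probability proportional to $e^{-\varepsilon_j\sigma_j(x,y)}$.

Publish $y_J$. $\square$

### C. Using Generalization

Suppose that the workload is $k$-anonymous with $k=\lceil1/\Delta\rceil$. A preliminary step, which is essentially PG itself, then removes $\Delta$ from the logarithm.

**Phase 0 (Stratified sampling):**

- S1. Split the groups so that each has size in $[k,2k)$.
- S2. Independently create one value for each group $G$. It is copied from each member with probability $1/(4k)$. With the remaining probability $1-|G|/(4k)\ge1/2$, it is uniform on $U$.
- S3. Regard these values as a table $x'$ whose owners are the groups. Run the scheme of Section IV-B on $x'$, with $1/4$ in place of $\Delta$, and obtain $y'$.
- S4. Answer $q$ by $4k\,(y'(q)-\zeta(q))$, where $\zeta(q)=\sum_G\big(1-\frac{|G|}{4k}\big)\mathbb E_{a\sim\mu}\,q(G,a)$. $\square$

## V. MODELING PRIVACY ATTACKS

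### A. Comparing Priors

Safety permits large likelihood ratios between single values, but it does control averages.

*Lemma 5:* Let $\ell\ge0$ satisfy (1) with $\Delta<1/2$. If $K\ge1$ and $\pi$ is a distribution with $\max_a\pi(a)\le K\lambda$, then
$$\mathbb E_\pi\ell\le\frac{1+2K\Delta}{1-2\Delta}\,\mathbb E_\mu\ell.$$

*Proof:* Since $m\lambda\ge1$, there is a $\lambda$-skewed distribution $\pi'\ge\pi/K$. The mixture $\bar\pi=(\pi'+\mu)/2$ is also $\lambda$-skewed. Let $\bar\ell=\mathbb E_{\bar\pi}\ell$. By (1),
$$\mathbb E_{\bar\pi}(\ell-\bar\ell)_+=\mathbb E_{\bar\pi}(\bar\ell-\ell)_+\le\Delta\bar\ell.$$
From $\pi\le2K\bar\pi$ we get $\mathbb E_\pi\ell\le(1+2K\Delta)\bar\ell$. From $\mu\le2\bar\pi$ we get $\mathbb E_\mu\ell\ge(1-2\Delta)\bar\ell$. $\square$

### B. Posterior Confidence Derivation

Safe schemes need not compose well: two large likelihood ratios at the same value multiply. This is why (5) excludes the rows of $Z_{j-1}$.

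*Lemma 6:* The scheme of Section IV-B is $(\lambda,\Delta)$-safe, even if all $Y_j$ and $y_j$ are published.

*Proof:* We may assume $\alpha\le\alpha_0$. Fix a victim $i$, the set $x^-$ of the other rows, and a transcript of both phases. The sampling rules also make sense on input $x^-$, with unchanged parameters and candidates. Let $R(a)$ be the probability of the transcript on input $x^-\cup\{(i,a)\}$, divided by its probability on input $x^-$. It suffices to verify (1) for $R$.

Consider round $j$ of Phase 1. Let $I_j(a)$ indicate that $(i,a)\in Y_j\setminus Z_{j-1}$. Let $\bar I_j(a)$ be the probability of this event on input $x^-$, given the earlier rounds. Candidates have distinct owners, so $\sum_aI_j(a)\le1$ and $\sum_a\bar I_j(a)\le1$.

Adding $(i,a)$ raises each score by $0$ or $1$. It therefore multiplies the weight (5) of $Y_j$ by a number in $[e^{-\varepsilon_j},\,1+\gamma_jI_j(a)]$. It multiplies the total weight by a number in $[e^{-\varepsilon_j},\,1+\gamma_j\bar I_j(a)]$.

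In round $j$ of Phase 2, the sets $u$ allowed in W2 do not depend on the input once the earlier rounds are fixed. Each score changes by at most $1$, so the probability of $y_j$ changes by a factor in $[e^{-2\varepsilon_j},e^{2\varepsilon_j}]$.

Put $V=\sum_j\gamma_jI_j$ and $\bar V=\sum_j\gamma_j\bar I_j$. For each $a$, at most one $I_j(a)$ is nonzero, so $\prod_j(1+\gamma_jI_j)=1+V$. Also $\prod_j(1+\gamma_j\bar I_j)^{-1}\ge1-\bar V$. Since $\sum_j\varepsilon_j\le\varepsilon$,
$$e^{-3\varepsilon}(1-\bar V)\le R\le e^{3\varepsilon}(1+V).$$

If $\pi$ is $\lambda$-skewed, both $\mathbb E_\pi V$ and $\mathbb E_\pi\bar V$ are at most $\sum_j\gamma_j\lambda\le\varepsilon$. Hence
$$\mathbb E_\pi|R-1|\le e^{3\varepsilon}(1+2\varepsilon)-1\le e^{\Delta/4}-1\le\Delta/3.$$
It follows that $\mathbb E_\pi R\ge2/3$ and $\mathbb E_\pi|R-\mathbb E_\pi R|\le2\Delta/3$, which gives (1). $\square$

*Lemma 7:* The scheme of Section IV-C is $(\lambda,\Delta)$-safe.

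*Proof:* Fix the other owners' values and an output. Let $\ell'(a)$ be the probability of the output given that S2 assigns $a$ to the victim's group. This is a mixture of likelihoods of the scheme in S3, so it satisfies (1) with $1/4$ in place of $\Delta$. The victim's likelihood is
$$\ell(a)=\ell'(a)/(4k)+c',\qquad c'\ge\tfrac12\mathbb E_\mu\ell',$$
where $c'$ does not depend on $a$. For $\lambda$-skewed $\pi$, Lemma 5 gives $\mathbb E_\pi\ell'\le3\mathbb E_\mu\ell'\le6\mathbb E_\pi\ell$. Therefore
$$\mathbb E_\pi|\ell-\mathbb E_\pi\ell|\le\frac{\mathbb E_\pi\ell'}{8k}\le\frac3{4k}\,\mathbb E_\pi\ell\le2\Delta\,\mathbb E_\pi\ell.\qquad\square$$

The protection relies on the bound $\lambda$. The tilt can make a published row much more likely to be genuine than its nominal retention probability suggests. We claim no $\Delta$-growth guarantee against an adversary whose skew exceeds $\lambda$.

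## VI. FORMAL RESULTS

### A. Upper Bound

*Theorem 1:* Every workload of VC dimension at most $v$ has a $(\lambda,\Delta)$-safe scheme with error at most
$$C\min\Big\{1,\sqrt{\frac{v\ln(em\lambda/\Delta)}{\Delta n}}\Big\}.$$
If the workload is $\lceil1/\Delta\rceil$-anonymous, then $\ln(em\lambda/\Delta)$ can be replaced by $\ln(em\lambda)$.

*Proof:* Safety was shown in Lemmas 6 and 7, and answering $0$ always has error at most $1$. We show that the scheme of Section IV-B has error $O(\alpha)$ when $\alpha\le\alpha_0$.

*Phase 1.* Say that round $j$ succeeds if $s_j(x,Y_j)\le N_j$. Suppose that the earlier rounds succeeded, and write $t=t_j$. By R1, there is a set $u\subseteq x$ of exactly $N_{j-1}$ rows such that $Z_{j-1}$ $b_{j-1}$-represents $x\setminus u$. For $j=1$, take $u=x$.

By Lemma 3, at least $\frac12\binom{N_{j-1}}t$ of the $t$-subsets $S\subseteq u$ $(b_j-b_{j-1})$-represent $u$. For each such $S$, consider the candidates that have the same owners as $S$ and contain $S\setminus Z_{j-1}$. They have score $0$, by R1 and R2. Their total weight is
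$$(1+\gamma_j)^{|S\setminus Z_{j-1}|}\,m^{|S\cap Z_{j-1}|}\ge\gamma_j^t,$$
because $\gamma_j\le m$. Different sets $S$ give different candidates.

The candidates with score above $N_j$ have total weight at most $\binom nt(m+\gamma_j)^te^{-B_j}$. So round $j$ fails with probability at most
$$2\Big(\frac{en}{N_{j-1}}\cdot\frac{2m}{\gamma_j}\Big)^te^{-B_j}\le2\big(2^{j+1}j^2e^L\big)^te^{-B_j}\le2e^{5jLt-B_j}\le2e^{-3B_j/4}.$$
This is the step where $m$ enters only through $m\lambda$. If all rounds succeed, then $Z$ $b$-represents the whole table $x$, by R2 and R3.

*Phase 2.* Assume that $Z$ $b$-represents $x$. Say that round $j$ succeeds if $\sigma_j(x,y_j)\le N_j$. If the earlier rounds succeeded, there is a set $u$, $b$-represented by $Z$, with
$$|x\triangle u|\le N_{j-1},\qquad\|u-y_{j-1}\|\le\beta_{j-1}.$$
For $j=1$, take $u=\emptyset$. Lemma 4, applied to $x$ and $u$, gives a candidate $y$ with $\|x-y\|\le\beta_j$. This candidate has score $0$.

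By (3), $|Z|\le v/(20\alpha^2)\le4j^32^jt_j$. By (2), there are at most $e^{5jt_j}\le e^{B_j/4}$ candidates. So round $j$ fails with probability at most $e^{-3B_j/4}$.

If all rounds of both phases succeed, then $\|x-y_J\|\le N_J+\beta_J=O(\alpha n)$ by (4). By (3), some round fails with probability at most $3J\exp(-\frac34\alpha^{-1/2})=O(\alpha)$. Even then, $\|x-y_J\|\le n+3\sum_jN_{j-1}=O(n)$. This proves the first claim.

*Phase 0.* For the second claim, let $n'$ be the number of groups, so that $\Delta n/4\le n'\le n/k$. We have $\mathbb E\,x'(q)=x(q)/(4k)+\zeta(q)$. By the first claim and Fact 1, the error is at most
$$\frac{4k}n\Big(C\sqrt{n'v\ln(em\lambda)}+C_1\sqrt{n'v}\Big)=O\Big(\sqrt{\frac{v\ln(em\lambda)}{\Delta n}}\Big).\qquad\square$$

For instance, intervals of an ordered sensitive attribute have $v=2$. For fixed $\Delta$, all their counts can be published to any fixed accuracy from $O(\ln(em\lambda))$ rows, however large the domain is.

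### B. Lower Bounds

The usual packing argument [10] changes one value at a time, and safety does not give the ratio $e^{O(\Delta)}$ that it needs. We therefore pack distributions that are spread widely enough for Lemma 5.

*Theorem 2:* There are absolute constants $c,\Delta_0,T_0>0$ with the following property. Suppose that
$$\Delta\le\Delta_0,\qquad\Delta n\ge T_0,\qquad m\ge(\Delta n)^2,\qquad2^v\ge(\Delta n)^2.\tag{6}$$
For every $\lambda\in[1/m,1]$, there is a workload of at most $2^v$ queries on the sensitive attribute alone (hence of VC dimension at most $v$) on which every $(\lambda,\Delta)$-safe scheme has error at least
$$c\min\Big\{1,\sqrt{\frac{v\ln(em\lambda)}{\Delta n}}\Big\}.$$

*Proof:* Write $T=\Delta n$. We take $T_0$ large and $\Delta_0\le1/4$ small. Put
$$D=\min\{\lceil\tfrac14\log_2(2m\lambda)\rceil,\lceil T\rceil\},\qquad r=\min\{\lfloor v/4\rfloor,\lceil T\rceil\}.$$
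Let $h$ be the least odd integer that is at least $30T/(Dr)$. Set $d=Dh$ and $M=d2^r$. Then $d\le34T$, $hr\le34T$, and
$$h\le C\max\{1,\,T/(v\ln(em\lambda))\}.\tag{7}$$
Since $d\le T^{3/2}\le2^{3v/4}$, we have $M\le2^v$. Since $r\ge\frac12\log_2T-1$, we have $\ln(2M)\le8r$.

Let $X$ be a sum of $h$ independent uniform signs, and let $\kappa=\mathbb E|X|/h$. Hölder's inequality, with $\mathbb EX^2=h$ and $\mathbb EX^4\le3h^2$, gives $\kappa\ge1/\sqrt{3h}$. By Hoeffding's maximal inequality, the average of $N$ independent and identically distributed vectors in $[-1,1]^M$ has expected $\ell_\infty$ distance from its mean at most
$$\sqrt{2\ln(2M)/N}\le41\kappa\sqrt{T/N}.\tag{8}$$

*The workload.* Give each $a\in U$ an independent uniform sign vector $\xi(a)$, with coordinates indexed by $[d]\times[2^r]$. The $M$ queries are the coordinates of $(1+\xi)/2$.

Split $[d]$ into $D$ blocks of size $h$. For $z\in[2^r]^d$, let $G_z$ be the set of values $a$ such that, in every block, the signs $\xi_{j,z_j}(a)$ have a positive sum. Each value lies in $G_z$ independently with probability $2^{-D}$.

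Given the set $G_z$, the vectors $\xi(a)$ with $a\in G_z$ are independent and identically distributed. Their mean $\phi_z$ equals $\kappa$ at the coordinates $(j,z_j)$ and $0$ elsewhere. Distinct vectors $\phi_z$ are at $\ell_\infty$ distance $\kappa$.

Call $z$ *good* if $|G_z|\ge m2^{-D-1}$ and the average of $\xi$ over $G_z$ is within $\kappa/8$ of $\phi_z$. We have $2^D\le3(m\lambda)^{1/4}$, so $m2^{-D}\ge m^{3/4}/3\ge T^{3/2}/3$. By Chebyshev's inequality, (8) and Markov's inequality, each $z$ is good with probability at least $1/2$. Fix signs for which at least half of all $z$ are good.

*Accuracy.* Suppose that a safe scheme has error at most $\kappa/64$. Convert its estimates to the vector $\hat\phi=2y/n-1$. Let $\mathcal E_z$ be the event $\|\hat\phi-\phi_z\|_\infty\le3\kappa/8$. These events are disjoint.

For good $z$, draw all $n$ values independently from the uniform distribution $\pi_z$ on $G_z$. By (8),
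$$\mathbb E\|\hat\phi-\mathbb E_{\pi_z}\xi\|_\infty\le\kappa/32+41\kappa\sqrt\Delta\le\kappa/8.$$
By Markov's inequality, $\mathcal E_z$ has probability at least $1/2$.

*Safety.* For good $z$, we have $\max_a\pi_z(a)\le2^{D+1}/m\le6\lambda$. Change the laws of the owners from $\pi_z$ to $\mu$, one at a time. At each step, the probability of $\mathcal E_z$, as a function of that owner's value, is a nonnegative combination of likelihoods. It therefore satisfies (1). By Lemma 5, the step loses a factor of at most $(1+12\Delta)/(1-2\Delta)\le e^{16\Delta}$.

Under $\mu^n$, every good $\mathcal E_z$ thus has probability at least $\frac12e^{-16T}$. Since $rd\ge30T$, disjointness gives
$$1\ge\tfrac14\,2^{30T}e^{-16T},$$
which is false. So the error exceeds $\kappa/64\ge1/(64\sqrt{3h})$, and (7) completes the proof. $\square$

The workload just constructed is $\lceil1/\Delta\rceil$-anonymous. Theorems 1 and 2 therefore match up to a constant factor throughout the range (6). For unrestricted workloads, they also match in that range whenever $\Delta$ is fixed or $m\lambda\ge1/\Delta$.

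*Theorem 3:* Assume (6). There is a workload of at most $2^v$ queries on the sensitive attribute with the following property. Every $(\lambda,\Delta)$-safe instance of PG, with groups independent of the sensitive values and with any estimator, has error at least
$$c\min\Big\{1,\sqrt{\frac{v\,m\lambda}{\Delta n}}\Big\}.$$

*Proof:* Let $\Delta'=\max\{T_0/n,\ \min\{\Delta,8\Delta/(m\lambda)\}\}$. By Lemma 1, PG is $(1/m,\Delta')$-safe. As $T_0/n\le\Delta'\le\Delta$, condition (6) holds for $\Delta'$. Theorem 2, with skew $1/m$, gives error at least $c\min\{1,\sqrt{v/(\Delta'n)}\}$. If $\Delta'n=T_0$, this is at least a constant. Otherwise $\Delta'\le8\Delta/(m\lambda)$, and the claim follows. $\square$

## VII. RELATED WORK

The notions of corruption, skew and $\Delta$-growth used here are those of Tao et al. [1], who build on the privacy breaches of [11]. They prove that PG is safe and evaluate its utility experimentally. Rastogi et al. [12] give upper and lower bounds for counting queries under a different restriction, which bounds the prior probability that each possible tuple is present. Pufferfish [13] is a general framework for restricted priors. Zhao et al. [14] sharpen the analysis of the Laplace mechanism for priors whose probabilities are bounded from below.

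An $\varepsilon$-differentially private scheme is $(1,e^\varepsilon-1)$-safe. Blum et al. [15] obtained a cube-root error rate involving $v\ln m$, by selecting a small table with the exponential mechanism [16]. Fitzsimons [3] reached $O(\sqrt{\ln|\mathcal W|\ln m/(\varepsilon n)})$, matching a lower bound of Hardt [17] in the high-dimensional range, and Zou [4] did so in polynomial time. At $\lambda=1$, Theorem 2 is essentially that known lower bound. Our contribution is the dependence on $\lambda$.

Hardt and Rothblum [18] and Haghtalab et al. [19] replace $\ln m$ by a smoothness parameter when the *data* resemble a well-spread distribution. Theorem 1 assumes this only of the *adversary's belief*, and the table may be concentrated on an arbitrarily small set. Bassily et al. [20] remove the dependence on the domain by assuming public samples. Phase 1 produces a substitute for such samples from the protected table itself.

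Both phases adapt the exponential mechanism [16], in Phase 1 with a base measure that depends on the data. Scores that count changed rows come from the inverse sensitivity mechanism [21]. Maurey's argument is applied to differences of nearby tables in [3], and a multi-scale release appears in [22]. Phase 0 combines the stratified sampling of [1] with amplification by subsampling [23].

## VIII. CONCLUSIONS

In the range (6), and for queries that see owners through groups of size at least $1/\Delta$, the optimal worst-case error of anti-corruption publication is $\Theta(\min\{1,\sqrt{v\ln(em\lambda)/(\Delta n)}\})$. The squared error grows linearly with the number of bits that the adversary knows about the victim. For perturbed generalization, it grows exponentially.

Several questions remain. Our scheme enumerates exponentially many candidates and its constants are large, so an efficient version is needed before it can be used. We do not know whether the extra $\ln(1/\Delta)$ is necessary for queries that distinguish individual owners. Finally, the optimal error outside the range (6), in particular for small workloads, is open.
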